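# Beyond the Edge of Automated Reasoning: Core Stability with Participation Can Force Uncomputable Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given finitely many candidates and voter types, one mixed-integer linear program decides whether the core is non-empty for every number of voters. We show that no such method exists once a deterministic voting rule must also satisfy *participation*, meaning that no voter gains by abstaining. It is undecidable whether a given setting admits a core-stable rule with participation, and no algorithm approximates the best least-core value of rules with participation within $10^{-7}$. Moreover, there is one finite setting in which core-stable rules with participation exist but all of them are uncomputable, even if stability is relaxed by this constant. The results hold with 1,784 voter types and a core that is never empty. They cover single-winner elections with weak orders (Droop quota), approval-based committee elections with a given list of feasible committees, and unconstrained committee elections with monotone preferences. In contrast, if every type makes up a fixed minimum share of the electorate, an approximate version of the problem reduces to one finite satisfiability instance.

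## 1 Introduction

An elected committee is *core-stable* if no group of voters can use its proportional share of the seats to obtain something that all of its members prefer (Aziz et al., 2017). With one seat and the Droop quota, this says that no absolute majority prefers another candidate to the winner.

Stability depends only on the fraction of voters of each type (Xia, 2025). Berker et al. (2025) use this to build a mixed-integer linear program that settles non-emptiness for all electorate sizes at once. It also computes the worst-case *sizewise least-core value*, which measures how close the core comes to being empty. They propose extending the method to decide whether the core is compatible with further axioms, and to other voting models.

Becker, Greger, and Peters (2026) have since proved that the core, and even the Droop core, is always non-empty in unconstrained approval elections. This makes compatibility the natural next target for the method. We study it for one of the most basic requirements, *participation*: casting a ballot should never hurt the voter who casts it.

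**Example 1.** There is one seat, and there are three types of voters:
$$\theta_1: c\succ a\succ b,\qquad \theta_2: b\succ c\succ a,\qquad \theta_3: a\sim b\succ c .$$
With $(1,1,2)$ voters of these types, the Droop core is $\{a,b\}$. With $(2,1,2)$ voters it is $\{b\}$. The additional voter prefers $a$ to $b$. Hence a core-stable rule with participation cannot elect $a$ in the first profile, although $a$ is stable there.

Exclusions of this kind propagate from profile to profile. We show that they can carry out an arbitrary computation, even when stability is only required approximately.

### 1.1 Automated Reasoning in Social Choice

Computer-aided impossibility proofs usually fix the numbers of voters and candidates and call a SAT solver (Tang and Lin, 2009). Participation is a showcase of this approach. Moulin (1988) proved it incompatible with Condorcet consistency for four candidates and 25 voters, and Brandt, Geist, and Peters (2017) reduced this to the optimal 12 voters. Bullinger et al. (2024) study the axiom in approval-based committee elections. A satisfiable formula, however, says nothing about larger electorates, and this is the gap that voter-independent programs aim to close.

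For a fixed number of agents, designing deterministic mechanisms is NP-hard (Conitzer and Sandholm, 2002). Papadimitriou and Pierrakos (2011) obtain NP-hardness from the monotonicity constraints of auctions, which resemble those of participation. Uncomputable aggregation rules are known to arise with infinitely many voters (Mihara, 1997), whereas all of our electorates are finite.

A useful comparison is the theorem of Hatami and Norine (2011) that linear inequalities between graph densities are undecidable. That problem becomes decidable once any additive error is allowed. Ours stays undecidable with a constant error. Our reduction uses the classical idea of describing tilings by relations among a few variables (Büchi, 1962; Kahr, Moore, and Wang, 1962). The new work lies in making core stability and participation enforce those relations.

### 1.2 Our Contributions

In Section 3, we turn a system of tiles into a single-winner setting with 1,784 weak orders and a Droop core that is never empty. In Section 4, we show that every tiling yields a core-stable rule with participation that depends only on the vote distribution. In Section 5, we show that every *approximately* core-stable rule with participation yields a tiling.

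In Section 6, we transfer this to approval elections with feasibility constraints and to unconstrained elections with monotone preferences. In all three classes, we deduce that:

- the least-core value under participation cannot be approximated within an absolute constant;
- no computable number of voters suffices for impossibility proofs;
- in some setting, the two axioms are compatible but no computable rule satisfies them.

In Section 7, we give an algorithm for electorates without small minorities.

Throughout, rules are deterministic and the list of voter types is part of the setting. We make no claim about unconstrained approval elections. Two short proofs are deferred to the appendix.

## 2 Preliminaries

A *setting* $E$ consists of a finite set $C$ of candidates, a committee size $k$, a non-empty list of *feasible* $k$-committees, and a finite set $\Theta$ of *types*. Each type $\theta$ has a monotone integer-valued utility function $u_\theta$ on subsets of $C$. A *deviation* is a non-empty subset of a feasible committee. We consider three classes.

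- **Single-winner settings:** $k=1$, and every candidate is feasible. Types are weak orders on $C$.
- **Constrained approval settings:** $u_\theta(W)=|A_\theta\cap W|$ for an approval set $A_\theta$.
- **Monotone settings:** every $k$-committee is feasible, as in Jiang, Munagala, and Wang (2020).

Mavrov, Munagala, and Shen (2023) treat deviations under constraints differently. We use only the definition above.

A *profile* is a non-zero vector $x\in\mathbb N^\Theta$. We write $x(U)$ for the number of voters with types in $U$, and $n=x(\Theta)$.

**Definition 1 (Excess).** The *Droop excess* of a feasible committee $W$ at $x$ is
$$\operatorname{exc}(x,W)=\max_{W'}\left[\frac{x(\{\theta: u_\theta(W')>u_\theta(W)\})}{n}-\frac{|W'|}{k+1}\right],$$
where $W'$ ranges over deviations. The *Hare excess* has $k$ in place of $k+1$. The committee is *Droop core-stable* if its Droop excess is at most $0$, and *Hare core-stable* if its Hare excess is negative.

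Droop stability implies Hare stability. The program of Berker et al. computes $\max_x\min_W\operatorname{exc}(x,W)$, and applies to any setting after a change of index sets.

**Definition 2 (Participation).** A *rule* $f$ maps profiles to feasible committees. It satisfies *participation* if $u_\theta(f(x+e_\theta))\ge u_\theta(f(x))$ for all $x$ and $\theta$. It is *homogeneous* if $f(x)$ depends only on $x/n$.

The least-core value under participation is
$$\operatorname{val}(E)=\inf_{f\text{ with participation}}\ \sup_x\ \operatorname{exc}(x,f(x)).$$

A *tile system* consists of a finite set of tiles, lists of permitted horizontal and vertical pairs, and a *seed* tile. A *tiling* assigns tiles to $\mathbb N^2$ so that all adjacent pairs are permitted and the seed is at $(0,0)$.

**Fact 1** (cf. Büchi, 1962; Wang, 1963; Hanf, 1974).

1. Deciding whether a tile system has a tiling is $\Pi^0_1$-complete, that is, as hard as non-halting.
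2. Some tile system has a tiling but no computable tiling.

Both statements follow from the usual encoding of Turing machine runs. The seed forces the bottom row to be an initial configuration with an arbitrary infinite binary input, and halting states are forbidden. For the first statement, use machines that ignore the input. For the second, use a machine that halts upon finding that its input fails to separate two fixed computably inseparable enumerable sets.

We only consider systems that tile a $4\times4$ square with the seed in its lower left corner. This condition is decidable and necessary for a tiling, so Fact 1 is unaffected.

## 3 Tilings as a Voting Problem

Fix $\varepsilon=5\cdot10^{-7}$.

**Theorem 1.** *From a tile system one can compute a single-winner setting with 1,784 types such that the following hold.*

*(a) The Droop core is non-empty at every profile.*

*(b) From any tiling, one can compute a homogeneous, Droop core-stable rule with participation.*

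*(c) From any rule that satisfies participation and has Droop excess at most $\varepsilon$ on all sufficiently large profiles, one can compute a tiling.*

Here "compute from" means with oracle access. Part (c) also covers non-anonymous rules: fix an infinite list of voters for each type, and consider only initial segments of these lists.

In the construction, the sizes of five groups of voters point to positions in the quadrant, and the winner displays the tiles there. Core stability forces the winner to report certain comparisons between group sizes correctly. Participation then forces the displays at different profiles to agree.

**Groups and forms.** The types are divided into 223 *groups*:

- five *data groups* $D_0,\dots,D_4$;
- one *reference group* $R$;
- six *switches* $S_i^\uparrow,S_i^\downarrow$, for $i\in\{1,2,3\}$;
- three *ballast groups* $B_1,B_2,B_3$;
- 208 *witness groups*, indexed below.

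Each group $g$ has eight types $(g,c)$ with $c\in\{0,\dots,7\}$, for a total of 1,784.

Let $d_i$, $r$, and $s_a$ be variables for the sizes of $D_i$, $R$, and the switch $a$, and let $s=\sum_a s_a$. Put $P=\{(1,2),(2,1),(3,4),(4,3)\}$. Let $\Phi$ consist of the following 26 linear forms.

| Name | Forms |
|---|---|
| $\mathrm{on}_a$, for each switch $a$ | $2s_a-r$ |
| $\mathrm{lead}_a$, for each switch $a$ | $2s_a-s$ |
| step forms of $(i,i')\in P$ | $d_i-d_0-s,\quad d_{i'}-2d_i-s,\quad 4d_i-d_{i'}-s$ |
| seed forms | $2d_0-d_1-s,\quad 2d_0-d_3-s$ |

Let $\varphi_g\in[-4,4]$ be the coefficient of group $g$ in $\varphi$. It is zero for ballast and witness groups.

**Cuts.** A *cut* is a pair $w=(\varphi,t)\in\Phi\times\{0,\dots,7\}$. There is one witness group $V_w$ for each cut. Type $(g,c)$ lies on side $+$ of $w$ if $(c+t)\bmod 8<4+\varphi_g$, and on side $-$ otherwise. The *margin* $m_w(x)$ is the number of voters on side $+$ minus the number on side $-$.

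A type of group $g$ is on side $+$ for exactly $4+\varphi_g$ values of $t$. So if $X$ is the vector of group sizes of $x$, then
$$\sum_{t=0}^7 m_{(\varphi,t)}(x)=2\varphi(X).\tag{1}$$
Call $x$ *balanced* if, for every $g$, all eight types of $g$ have the same number $y_g$ of voters. We then identify $x$ with $y$, and
$$m_{(\varphi,t)}(x)=2\varphi(y)\quad\text{for every }t.\tag{2}$$

**Records.** A *patch* is either a $3\times3$ block of tiles in which all adjacent pairs are permitted, or the $3\times3$ block filled with a new blank symbol. There are eight *fields*, each with three data groups as its *arguments*:

- $\mathrm{step}_{ii'}\in\{0,1,2\}$ for $(i,i')\in P$, with arguments $D_0,D_i,D_{i'}$;
- a patch $\pi_{ij}$ for $i\in\{1,2\}$ and $j\in\{3,4\}$, with arguments $D_0,D_i,D_j$.

A *record* assigns values to the fields, subject to the following whenever $\mathrm{step}_{ii'}=h\ne0$.

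- If $\{i,i'\}=\{1,2\}$ and $j\in\{3,4\}$, then $\pi_{i'j}$, placed $h$ cells to the right of $\pi_{ij}$, agrees with it on their overlap.
- If $\{i,i'\}=\{3,4\}$ and $j\in\{1,2\}$, then $\pi_{ji'}$, placed $h$ cells above $\pi_{ji}$, agrees with it on their overlap.

The *blank record* has blank patches and all steps equal to $1$.

Let $L$ be the number of records. For each group $g$, fix a *key* $\kappa_g$ from records to $\{1,\dots,L\}$, such that two records have the same key exactly when they agree on all fields that do not have $g$ as an argument. All non-data groups use the same bijection $\kappa$.

**Reports.** The main candidates are the *reports*. A report is a triple $(\rho,\sigma,\omega)$, where $\rho$ is a record, $\sigma$ gives a sign to every form, and $\omega$ gives a sign to every cut. It must satisfy three conditions.

- **(R1)** For every $\varphi$, there is a $t$ with $\sigma_\varphi=\omega_{(\varphi,t)}$.
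- **(R2)** If $\sigma$ is $+$ on all three step forms of $(i,i')$, then $\mathrm{step}_{ii'}\neq0$.
- **(R3)** If $\sigma$ is $+$ on both seed forms, then the lower left tile of $\pi_{13}$ is the seed.

The signs $\sigma$ assign *directions* to groups.

- For $a=S_i^\uparrow$ and $b=S_i^\downarrow$, the direction of $a$ is $\uparrow$ if $\sigma(\mathrm{on}_b)=-$, and $\downarrow$ otherwise. The direction of $b$ is $\uparrow$ if $\sigma(\mathrm{on}_a)=+$, and $\downarrow$ otherwise.
- Suppose exactly one switch $a$ has $\sigma(\mathrm{lead}_a)=+$, say $a=S_i^{*}$ with $*\in\{\uparrow,\downarrow\}$. Then $B_i$, $R$, and all data and witness groups have direction $*$.
- In all remaining cases, a group has no direction.

The *score* of a report for $g$ is $\kappa_g(\rho)$ under direction $\uparrow$, is $L+1-\kappa_g(\rho)$ under direction $\downarrow$, and is $0$ without a direction. In particular, every report has positive score for at most one ballast group.

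A type in group $g$ has utility $1+\text{score}$ for a report. A type in $V_w$ receives an additional *bonus* of $L+2$ if $\omega_w$ is its own side of $w$. Thus utilities for reports lie in $[1,L+1]$ without the bonus and in $[L+3,2L+3]$ with it.

**Challengers and fallbacks.** Put $H=2L+4$. For a cut $w$ and a sign $\tau$, let $U_{w,\tau}$ be the set of types on side $\tau$ of $w$ that are not in $V_w$. Let $U_i$ consist of $B_i$ and all non-ballast types. Let $\mathcal U$ be the family of all sets $U_{w,\tau}$ and $U_i$. The remaining candidates are as follows.

- For each $(w,\tau)$, the *challenger* $T_{w,\tau}$ has utility $H$ for types in $U_{w,\tau}$, utility $L+2$ for types of $V_w$ on side $\tau$, and utility $0$ for the other side.
- For each $U\in\mathcal U$, the *fallback* $F_U$ has utility $H$ for types in $U$, and $0$ for all others.

This completes the setting. Its weak orders are pairwise distinct. Indeed, the challengers that a type ranks last reveal its index $c$ and its coefficients, which identify every data, reference, and switch group. A witness group is identified by the challenger it ranks neither first nor last, and a ballast group by the fallbacks.

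## 4 From Tilings to Rules

Call a profile *regular* if $x(U)<n/2$ for all $U\in\mathcal U$. Call a report *truthful* at $x$ if $\sigma_\varphi=+$ exactly when $\varphi(X)>0$, and $\omega_w=+$ exactly when $m_w(x)>0$. By (1), truthful signs satisfy (R1).

**Lemma 1.** *If $x(U)\ge n/2$, then $F_U$ is Droop core-stable at $x$. At a regular profile, every truthful report is Droop core-stable.*

*Proof.* In the first case, at least half of the voters have the maximum utility $H$.

For the second claim, we count the voters who prefer another candidate to the truthful report.

- A fallback $F_U$ is preferred only by types in $U$.
- Another report has positive score for at most one ballast group, so it is preferred only by types in some $U_i$.
- If $\omega_w=\tau$, the challenger $T_{w,\tau}$ is preferred only by types in $U_{w,\tau}$, because the types of $V_w$ on side $\tau$ have their bonus.
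- If $\omega_w\ne\tau$, that challenger is preferred only by side $\tau$ of $w$.

The count is at most $n/2$ by regularity in the first three cases, and by truthfulness in the last. ∎

Given a tiled region and *positions* $p_1,\dots,p_4\in\mathbb N$, we *read off* a record as follows. Let $\pi_{ij}$ be the block with lower left corner $(p_i,p_j)$. Let $\mathrm{step}_{ii'}=p_{i'}-p_i$ if this difference is $1$ or $2$, and let it be $0$ otherwise.

*Proof of Theorem 1(a).* By Lemma 1, it suffices to find a record that satisfies (R2) and (R3) under the truthful signs. For $(i,i')\in P$, put $p_{i'}=1$ if the three step forms of $(i,i')$ are positive, and $p_{i'}=0$ otherwise. Read off a record from the tiled $4\times4$ square.

Positive step forms of $(i,i')$ imply $d_{i'}>2d_i>2d_0$. They therefore exclude positive step forms of $(i',i)$, so $p_i=0$ and (R2) holds. If the seed forms are positive, then $d_1,d_3<2d_0$. Hence $p_1=p_3=0$ and (R3) holds. ∎

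*Proof of Theorem 1(b).* Fix a tiling. At a profile that is not regular, elect the fallback $F_U$ with the largest $x(U)$, breaking ties by a fixed order. At a regular profile, elect the truthful report with the following record. If $d_0=0$, take the blank record. Otherwise, read off the record from the tiling at the positions
$$p_i=\begin{cases}\lfloor\log_2(d_i/d_0)\rfloor&\text{if }d_i>d_0,\\0&\text{otherwise.}\end{cases}$$

This is a report. For $d_0=0$, all steps are non-zero and the seed forms are not positive. For $d_0>0$, positive step forms give $d_i>d_0$ and $2d_i<d_{i'}<4d_i$, so $p_{i'}-p_i\in\{1,2\}$. Positive seed forms give $p_1=p_3=0$.

The rule is homogeneous, and it is core-stable by Lemma 1. To check participation, add a voter of type $\theta$ in group $g$.

*The old winner is a fallback $F_U$.* If $\theta\notin U$, the voter's utility was $0$. If $\theta\in U$, then $F_U$ still wins.

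*The old winner is a report, and the new winner is $F_U$.* The share of $U$ has risen, so $\theta\in U$ and the new utility is $H$.

*Both winners are reports.* The direction of $g$ is determined by forms in which $g$ has coefficient zero, so it is unchanged. Each field depends only on the sizes of its arguments, so the key of $g$ is unchanged too. Hence the score is unchanged. Finally, if $g=V_w$, the voter moves $m_w$ toward her own side and cannot lose her bonus. ∎

## 5 From Rules to Tilings

Let $f$ be as in Theorem 1(c). Fix an integer $\Lambda_0\ge100$ such that its guarantees hold whenever $n\ge\Lambda_0$.

For an integer $\Lambda\ge\Lambda_0$, a *frame of scale $\Lambda$* is a balanced profile $y$ with empty switches and
$$y_{D_i}\le\Lambda,\qquad y_R,\ \frac{y_{V_w}}{20},\ \frac{y_{B_i}}{5000}\ \in[\Lambda,\Lambda+1]$$
for all data, witness, and ballast groups. A *bundle* of a group consists of one voter of each of its eight types. A *test profile* is a frame together with at most $10\Lambda$ switch bundles and at most eight further voters.

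**Approximate stability forces correct signs.** Our first lemma does not use participation.

**Lemma 2.** *At a test profile $x$ of scale $\Lambda$:*

1. *the winner $f(x)$ is a report $(\rho,\sigma,\omega)$;*
2. *if $|m_w(x)|\ge\Lambda/5$, then $\omega_w$ is the sign of $m_w(x)$;*
3. *if $x=y$ is balanced and $|\varphi(y)|\ge\Lambda/9$, then $\sigma_\varphi$ is the sign of $\varphi(y)$.*

*Proof.* The witness and ballast voters of the frame split evenly across every cut. All other voters number at most $40\Lambda+8(\Lambda+1)+80\Lambda+8\le130\Lambda$. Hence $|m_w(x)|\le130\Lambda$ for every $w$.

Each ballast group of the frame has between $40000\Lambda$ and $40400\Lambda$ voters. The remaining voters number at most $208\cdot160(\Lambda+1)+130\Lambda<34000\Lambda$. Thus $n\le155200\Lambda$ and $\varepsilon n<\Lambda/10$. Consequently,
$$\text{no candidate is preferred to }f(x)\text{ by }n/2+\Lambda/10\text{ or more voters.}\tag{3}$$

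Every report is preferred to $F_{U_i}$ by the two ballast groups other than $B_i$. They have at least $80000\Lambda$ voters, against at most $74400\Lambda$ others. By (3), $F_{U_i}$ does not win.

For each $(w,\tau)$, there is a report with $\omega_w=\tau$: take the blank record and set all other signs to $-$. This report is preferred to both $F_{U_{w,\tau}}$ and $T_{w,\tau}$ by all of side $-\tau$, and by the four types of $V_w$ on side $\tau$. These are at least $n/2-65\Lambda+80\Lambda$ voters. By (3), neither candidate wins, which proves claim 1.

For claim 2, let $\tau$ be the sign of $m_w(x)$. If $\omega_w\ne\tau$, then all of side $\tau$ prefers $T_{w,\tau}$ to the winner. This side has at least $n/2+\Lambda/10$ voters, contradicting (3).

For claim 3, equation (2) shows that all eight cuts of $\varphi$ have margin $2\varphi(y)$, whose absolute value exceeds $\Lambda/5$. Apply claim 2 and (R1). ∎

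**Participation forces equal records.** Write $\rho(x)$ for the record of the winner at a test profile $x$. The eight types of a non-witness group have the same utilities for reports. Participation and Lemma 2 therefore give the following.

> $(\ast)$ Adding voters of a non-witness group $g$ one at a time, through test profiles, cannot decrease the winner's score for $g$.

We turn these inequalities into equalities by following two routes around a rectangle. For a frame $y$ of scale $\Lambda$ and a switch $a$, let $y^a$ be $y$ with $5\Lambda$ bundles of $a$ added. Define $y^{ab}$ likewise for two switches.

**Lemma 3.** *For every frame $y$ and every switch $a$, we have $\rho(y^a)=\rho(y)$.*

*Proof.* Let $a=S_i^\uparrow$ and $b=S_i^\downarrow$. At each of $y,y^a,y^b,y^{ab}$, the forms $\mathrm{on}_a$ and $\mathrm{on}_b$ have absolute value at least $\Lambda$. Each is positive exactly when its switch is present. By Lemma 2, the winner reports these signs correctly.

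Thus $a$ has direction $\uparrow$ at $y$ and $y^a$, and direction $\downarrow$ at $y^b$ and $y^{ab}$. Similarly, $b$ has direction $\uparrow$ at $y^a$ and $y^{ab}$, and direction $\downarrow$ at $y$ and $y^b$. Four applications of $(\ast)$ give
$$\kappa(\rho(y))\le\kappa(\rho(y^a))\le\kappa(\rho(y^{ab}))\le\kappa(\rho(y^b))\le\kappa(\rho(y)).$$
Since $\kappa$ is injective, the four records coincide. ∎

**Lemma 4.** *Let $y$ and $\tilde y$ be frames of the same scale, where $\tilde y$ is $y$ plus one bundle of a group $g$. Then $\rho(y)$ and $\rho(\tilde y)$ agree on every field that does not have $g$ as an argument.*

*Proof.* If $g$ is a ballast group, choose $i$ with $g=B_i$. Otherwise let $i=1$. Let $a=S_i^{*}$ with $*\in\{\uparrow,\downarrow\}$.

At $y^a$ and $\tilde y^a$, every form has absolute value at least $\Lambda$. This was noted above for the on forms. The lead forms equal $\pm5\Lambda$, and the step and seed forms are at most $4\Lambda-5\Lambda$. The only positive lead form is $\mathrm{lead}_a$. By Lemma 2, group $g$ therefore has direction $*$ at both profiles.

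Pass from $y^a$ to $\tilde y^a$ one voter at a time. We claim that the score for $g$ does not decrease. For a non-witness group, this is $(\ast)$. For $g=V_w$, the margin $m_w$ starts with absolute value at least $2\Lambda$ and changes by at most $8$. By Lemma 2, $\omega_w$ is constant along the way. So no bonus changes, and participation gives the claim.

By Lemma 3, the records at $y^a$ and $\tilde y^a$ are $\rho(y)$ and $\rho(\tilde y)$. Taking $*=\uparrow$ gives $\kappa_g(\rho(y))\le\kappa_g(\rho(\tilde y))$. Taking $*=\downarrow$ gives the reverse inequality. ∎

Lemma 4 lets us check a field while its arguments are a noticeable part of the electorate. The field then keeps its value after those groups have become far smaller than the permitted error.

*Proof of Theorem 1(c).* For $z\in\mathbb N^5$ and $\Lambda\ge\max\{\Lambda_0,z_0,\dots,z_4\}$, let $y(z,\Lambda)$ be the frame with
$$y_{D_i}=z_i,\qquad y_R=\Lambda,\qquad y_{V_w}=20\Lambda,\qquad y_{B_i}=5000\Lambda.$$
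We can pass from $y(z,\Lambda)$ to $y(z,\Lambda+1)$ by adding non-data bundles, through frames of scale $\Lambda$. By Lemma 4, the record $\rho(y(z,\Lambda))$ is independent of $\Lambda$. Call it $\rho[z]$. Applying Lemma 4 to data bundles at a sufficiently large scale shows that **each field of $\rho[z]$ depends only on the coordinates of $z$ that are its arguments**.

Fix $z_0=2\Lambda_0$, and put $\lambda_p=3^{p+1}\Lambda_0$ for $p\in\mathbb N$. Let $i(p)$ be $1$ for even $p$ and $2$ for odd $p$, and let $j(p)=i(p)+2$. The following values of fields of $\rho[z]$ are well defined.

- $h_p$ is $\mathrm{step}_{i(p)\,i(p+1)}$ when $z_{i(p)}=\lambda_p$ and $z_{i(p+1)}=\lambda_{p+1}$.
- $v_q$ is $\mathrm{step}_{j(q)\,j(q+1)}$ when $z_{j(q)}=\lambda_q$ and $z_{j(q+1)}=\lambda_{q+1}$.
- $\Pi_{p,q}$ is $\pi_{i(p)\,j(q)}$ when $z_{i(p)}=\lambda_p$ and $z_{j(q)}=\lambda_q$.

To evaluate $h_p$, set the two remaining data coordinates to zero and use the scale $\Lambda=\lambda_{p+1}$. The three step forms have the values $\lambda_p-2\Lambda_0\ge\Lambda/9$, $\Lambda/3$, and $\Lambda/3$. By Lemma 2 and (R2), $h_p\in\{1,2\}$. In the same way, $v_q\in\{1,2\}$.

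At $z=(2\Lambda_0,3\Lambda_0,0,3\Lambda_0,0)$ and $\Lambda=3\Lambda_0$, both seed forms equal $\Lambda/3$. By Lemma 2 and (R3), the lower left tile of $\Pi_{0,0}$ is the seed.

Place $\Pi_{p,q}$ with its lower left corner at $\big(\sum_{p'<p}h_{p'},\ \sum_{q'<q}v_{q'}\big)$. The values $h_p$, $\Pi_{p,q}$, and $\Pi_{p+1,q}$ occur in a single record, namely $\rho[z]$ with $z_{i(p)}=\lambda_p$, $z_{i(p+1)}=\lambda_{p+1}$, and $z_{j(q)}=\lambda_q$. So horizontally consecutive patches agree on their overlap. The same holds vertically.

All shifts are $1$ or $2$. Hence consecutive patches overlap, and none of them is blank. The indices of the patches covering a given cell form a non-empty product of two intervals, so these patches all give the cell the same tile. Any two adjacent cells lie in a common patch, so their tiles form a permitted pair. We have obtained a tiling, each tile of which is computed from finitely many values of $f$. ∎

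## 6 Consequences for Multi-Winner Voting

The constant gap in Theorem 1 lets us pass to committee elections, and also to the Hare quota.

**Theorem 2.** *Theorem 1 also holds with constrained approval settings, and with monotone settings, in place of single-winner settings. In both cases, the excess condition in part (c) is replaced by Hare excess at most $\varepsilon/2$.*

The proof is in Appendix A. The corollaries below hold for single-winner settings with the Droop quota, and for the other two classes with either quota. They hold even for settings with 1,784 types whose core is non-empty at every profile.

**Corollary 1.** *No algorithm computes $\operatorname{val}(E)$ within additive error $10^{-7}$ for all settings $E$.*

*Proof.* In the settings of Theorems 1 and 2, the value is at most $0$ if there is a tiling. Otherwise it is at least $\varepsilon/2>2\cdot10^{-7}$. An approximation algorithm would contradict Fact 1. ∎

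**Corollary 2.** *Deciding whether a setting admits a core-stable rule with participation is $\Pi_1^0$-complete. When there is no such rule, this is already so on profiles with some bounded number of voters, but no computable function of the setting bounds that number.*

*Proof.* Hardness follows from Theorems 1 and 2 and Fact 1. For each $n$, there are finitely many rules on the profiles with at most $n$ voters. By König's lemma, the axioms can be satisfied on all profiles exactly when they can be satisfied on each of these finite domains. This gives membership in $\Pi^0_1$ and the existence of the bound. A computable bound would decide the problem. ∎

**Corollary 3.** *There is a setting that admits a homogeneous core-stable rule with participation, but in which every computable rule with participation has excess greater than $10^{-7}$ at infinitely many profiles.*

*Proof.* Use a tile system that has a tiling but no computable one, and apply parts (b) and (c) of the theorems. ∎

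In this setting, each axiom alone is easy to meet. A core-stable committee is found by checking a fixed list of linear inequalities, and a constant rule satisfies participation. The SAT encoding of both axioms is satisfiable for every bound on the number of voters. Still, no program satisfies both on all profiles.

## 7 Electorates Without Small Minorities

The proof of Theorem 1(c) uses groups whose shares tend to zero. Once such groups are excluded, approximate voter-independent reasoning becomes possible. Call a profile *$\delta$-interior* if every type has share at least $\delta$.

**Proposition 1.** *For either quota, there is an algorithm that takes a setting, a rational $v$, and rationals $\delta,\eta>0$, solves one finite satisfiability instance, and does one of the following.*

1. *It certifies that every rule with participation has excess greater than $v$ at some profile.*
2. *It outputs a finite description of a computable rule on the $\delta$-interior profiles of all sizes. On these profiles, the rule satisfies participation and has excess at most $v+\eta$.*

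The proof is in Appendix B. On a logarithmic scale, interior profiles form a tube that is infinite in only one direction, so a solution can be made periodic.

## 8 Conclusion & Future Directions

For settings with a given list of voter types, core non-emptiness is a finite optimization problem. In the three classes studied here, adding participation makes the optimal value impossible to approximate, and can force every admissible rule to be uncomputable. A general solver for these two axioms must therefore be incomplete or must restrict its input, for instance as in Proposition 1.

Our approval construction needs feasibility constraints, and we do not know whether they can be removed. We also leave open whether the value can be approximated for randomized rules. Finally, we have not optimized the gap or the number of types, and it would be interesting to know how large the former and how small the latter can be.

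## Appendix A: On Section 6

*Proof of Theorem 2.* Start from the setting of Theorem 1, whose utilities $u_\theta(a)$ lie in $\{0,\dots,H\}$. Choose an integer $M\ge H/\varepsilon$ and put $k=2M+1$. Then
$$\frac{M+1}{k+1}=\frac12\qquad\text{and}\qquad\frac{M+H}{k}\le\frac12+\frac\varepsilon2.\tag{4}$$
For each original candidate $a$, create an ordered block $Q_a$ of $M+1$ new candidates.

**Constrained approval settings.** Add a set $Z$ of $M$ further candidates. The feasible committees are the sets $W_a=Z\cup Q_a$. Type $\theta$ approves $Z$ and the first $u_\theta(a)$ members of each $Q_a$. Its utility for $W_a$ is $M+u_\theta(a)$. So the rules of the two settings correspond to each other, and participation is preserved.

If a voter prefers a deviation $W'\subseteq W_b$ to $W_a$, then $|W'|\ge M+1$ and she prefers $b$ to $a$. By (4), $W_a$ is Droop core-stable whenever $a$ is. This gives (a) and (b).

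Conversely, consider the deviation consisting of $Z$ and the first $H$ members of $Q_b$. It is preferred to $W_a$ by exactly the voters who prefer $b$ to $a$. If $W_a$ has Hare excess at most $\varepsilon/2$, then by (4) their share is at most $1/2+\varepsilon$. Thus $a$ has Droop excess at most $\varepsilon$, and Theorem 1(c) applies.

**Monotone settings.** Use only the blocks $Q_a$, and make every $k$-committee feasible. The utility of $\theta$ for a set is the largest $u_\theta(a)$ among the blocks $Q_a$ that it contains, or $-1$ if it contains none. A set of size at most $k$ contains at most one block.

A deviation without a block has no supporters. A deviation with a block has size at least $M+1$. By (4), any committee containing $Q_a$ is therefore Droop core-stable whenever $a$ is. Fixing one such committee for each $a$ gives (a) and (b).

Conversely, a committee with Hare excess at most $\varepsilon/2$ contains some block $Q_a$, since otherwise all voters would prefer any block to it. The deviations $Q_b$ and (4) show that $a$ has Droop excess at most $\varepsilon$. On sufficiently large profiles, we thus obtain a single-winner rule to which Theorem 1(c) applies. ∎

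## Appendix B: On Section 7

*Proof of Proposition 1.* Let $d=|\Theta|$ and $\beta=1+\eta$. Choose an integer $\Delta\ge1$ with $\beta^{\Delta-1}\ge1/\delta$, and put
$$G=\{y\in\mathbb Z^\Theta:\ \max_\theta y_\theta-\min_\theta y_\theta\le\Delta\}.$$
Write $\beta^y$ for the vector with entries $\beta^{y_\theta}$. Excess is defined for such vectors because it depends only on shares. Call a labeling $h$ of a subset of $G$ by feasible committees *good* if, wherever the terms are defined,
$$\operatorname{exc}(\beta^y,h(y))\le v\qquad\text{and}\qquad u_\theta(h(y+e_\theta))\ge u_\theta(h(y)).$$

The layers $G_\ell=\{y\in G:\sum_\theta y_\theta=\ell\}$ are finite. The constraints link only consecutive layers. They are invariant under adding the all-ones vector, which maps $G_\ell$ onto $G_{\ell+d}$. Let $N$ be the number of labelings of $G_0$. The algorithm decides whether $G_0\cup\dots\cup G_{dN}$ has a good labeling.

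Suppose some rule $f$ with participation has excess at most $v$ everywhere. Then $h(y)=f(K\beta^y)$ is such a labeling, where the integer $K$ clears all denominators. So if there is no good labeling, the first conclusion holds.

If there is one, two of the layers $G_0,G_d,\dots,G_{dN}$ have the same labels up to translation. Repeating the stretch between them gives a periodic good labeling $h$ of all of $G$. For a $\delta$-interior profile $x$, put $y_\theta=\lfloor\log_\beta x_\theta\rfloor$. Then $y\in G$, and we elect $h(y)$.

The share of any set of types at $x$ is at most $\beta$ times its share at $\beta^y$. Hence the excess is at most $v+\eta$. Adding a voter of type $\theta$ changes only $y_\theta$, and does not decrease it. If the new profile is also $\delta$-interior, the intermediate lattice points lie in $G$, because $\max-\min$ is convex. Participation follows from the second condition on $h$. ∎
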